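\documentclass[11pt,reqno]{amsart}

\usepackage[a4paper,margin=32mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cws}{\overset{*}{\rightharpoonup}}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hyp}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[Existence and relaxation for the dense collision energy]
{An elementary proof of relaxed existence and exact relaxation
for the dense collision energy in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ashrafyan and Gomes proved that the collision energy of a planar,
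incompressible crowd flow of constant density has a relaxed minimizer,
on every bounded simply connected Lipschitz domain and for every boundary
flux with a finite-energy lifting. They also identified the relaxed energy
as the lower semicontinuous envelope of the original one in $W^{1,1}$.
Their existence proof rests on the compact embedding theorem for functions
of bounded deformation. We give a short proof of both results, at full
strength, that uses no theory of such functions. Integration over a circular
sector bounds the gradient of the stream function by the function itself
and an arbitrarily small multiple of its energy. After that, the only
compact embedding needed is Rellich's theorem for $W^{1,1}_0$. We also
recover their description of the zero-trace kernel, and their compactness
and coercivity results modulo this kernel.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

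In a moving crowd, shear and compression bring neighboring pedestrians
closer together even when the density is uniform. Ashrafyan and Gomes
\cite{AG} measure this effect by a collision functional. For a planar
incompressible flow of unit density, with velocity $v=(\psi_y,-\psi_x)$,
their functional is
\[
    J[\psi]=\frac1\pi\int_\Omega|TD^2\psi|\,dx\,dy,
    \qquad
    TD^2\psi:=(2\psi_{xy},\,\psi_{xx}-\psi_{yy}),
\]
and fixing the flux through the boundary amounts to fixing the trace of
the stream function $\psi$. Their main result concerns bounded simply
connected Lipschitz domains and traces that have a lifting of finite energy.
It states that a minimizer exists once $TD^2\psi$ is allowed to be a measure,
and that the extended energy is exactly the relaxation of $J$ in
$W^{1,1}(\Omega)$ \cite[Theorems~5.4--5.6]{AG}.

The difficulty is compactness of the gradients up to the boundary. By
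Ornstein's theorem \cite{Orn}, the energy gives no $L^1$ bound on the Hessian.
In \cite{AG}, the velocity is therefore viewed as a function of bounded
deformation, and the compact embedding of $BD(\Omega)$ into $L^1$ is quoted
from \cite[Theorem~2.10]{BFT}. That embedding belongs to the theory developed
for plasticity by Temam and Strang \cite{TS}, among others. Chambolle and
Crismale \cite{CC} point out that it can be obtained by combining an
extension operator with a Poincar\'e--Korn inequality. Gmeineder and
Rai\c{t}\u{a} \cite{GR} prove such embeddings for general operators with
finite-dimensional kernel, using a Jones-type extension and the integral
representations of Smith \cite{Smith} and Ka{\l}amajska \cite{Kal}.

We prove the result of \cite{AG} without any of these tools
(Theorem~\ref{thm:main}). They are replaced by the inequality
\begin{equation}\label{eq:intro}
    \|Du\|_{L^1(\Omega)}
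    \le C\Bigl(\frac1r\|u\|_{L^1(\Omega)}+r\,|TD^2u|(\Omega)\Bigr),
\end{equation}
which holds on a bounded Lipschitz domain for all small $r>0$. Along a ray,
the derivative of the velocity component parallel to the ray is controlled
by the energy density. Across a circular arc, the flux is the difference of
two values of the stream function. These two applications of the fundamental
theorem of calculus, made on a sector contained in $\Omega$, give
\eqref{eq:intro}. Points near the boundary need no separate treatment.

By \eqref{eq:intro}, a sequence of bounded energy that converges in $L^1$
converges in $W^{1,1}$. Rellich's theorem and one rescaling then give
compactness of the normalized sublevels, and hence a minimizer. Coercivity,
which is a preliminary step in \cite{AG}, becomes a by-product. For the
recovery sequence we cut off first and mollify afterwards, whereas \cite{AG}
proceeds in the opposite order. The energy estimate then reduces to the
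fact that mollification does not increase the mass of a measure.

The contribution is the proof, and several of its ingredients are borrowed.
Inequality \eqref{eq:intro} is of Ehrling--Gagliardo--Nirenberg type, and
estimates of this kind for general operators are the subject of
\cite{Smith,Kal}; we do not claim it as a new statement. The use of interior
cones goes back to Sobolev, and integration of the symmetric gradient along
segments is standard in $BD$ \cite{TS,Bab}. What we add is the observation
that the subsequent angular integration is exact for a stream function, so
that no representation kernel, extension, or Korn inequality is required.
The smoothing is the classical construction of Meyers and Serrin \cite{MS},
as adapted to measures by Anzellotti and Giaquinta \cite{AnG}; see \cite{BDG}
for trace-preserving smoothing for first-order operators. The normalization
and the kernel theorem are due to \cite{AG}. Our arguments for the kernel
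and for lower semicontinuity are condensed versions of theirs, and our
rescaling is a variant of the usual contradiction argument that they use for
coercivity. We do not revisit the derivation of the model, the duality
theory, or the examples in \cite{AG}.

Section~\ref{sec:notation} lists the notation and the textbook facts that we
quote. Section~\ref{sec:problem} sets up the variational problem and
determines its kernel. Section~\ref{sec:estimate} contains the smoothing
lemma and the proof of \eqref{eq:intro}. Section~\ref{sec:relaxed} deduces
compactness, existence, and relaxation.

\section{Notation}\label{sec:notation}

Points of the plane are written $z=(x,y)$, and
$e(\theta):=(\cos\theta,\sin\theta)$. A Lipschitz domain $\Omega\subset\R^2$
is a nonempty connected open set that lies, near each point of
$\Gamma:=\partial\Omega$, on one side of a Lipschitz graph. We write
$\|\cdot\|_1$ and $\|\cdot\|_{1,1}$ for the norms of $L^1(\Omega)$ and
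$W^{1,1}(\Omega)$. The closure $W^{1,1}_0(\Omega)$ of $C_c^\infty(\Omega)$
consists of the functions with zero trace. For a finite $\R^2$-valued Radon
measure $\mu\in\mathcal M(\Omega;\R^2)$, the total variation $|\mu|$ is
taken with the Euclidean norm, and $\cws$ means convergence against
$C_0(\Omega;\R^2)$. Derivatives are distributional.

Apart from basic properties of distributions, measures, and mollifiers, we
use two facts about a bounded Lipschitz domain; see
\cite[Chapter~4 and Theorem~6.3]{AF}.

\smallskip
\noindent\emph{Cone property.} There are $r_0>0$ and $\omega\in(0,\pi)$ such
that, with
\[
    S(a,b):=\{s\,e(\theta):0\le s\le r_0,\ a\le\theta\le b\},
\]
every $z\in\Omega$ satisfies $z+S(a,a+\omega)\subset\Omega$ for some
$a\in\R$.

\smallskip
\noindent\emph{Rellich's theorem.} Every bounded sequence in
$W^{1,1}_0(\Omega)$ has a subsequence that converges in $L^1(\Omega)$.

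\section{The dense stream-function problem}\label{sec:problem}

\subsection{Admissible classes and energies}

The following hypothesis is in force for the rest of the paper.

\begin{hyp}[Domain and lifting]\label{ass}
The set $\Omega\subset\R^2$ is a bounded Lipschitz domain, and
$\psi_b\in W^{1,1}(\Omega)$ satisfies $TD^2\psi_b\in L^1(\Omega;\R^2)$.
\end{hyp}

In \cite[Assumptions~2 and~3]{AG}, the domain is also simply connected, and
the trace of $\psi_b$ is a primitive of an integrable boundary flux. These
conditions link the problem to the flow model and play no role below. Set
\begin{align*}
    \mathcal X_T
    &:=\{\psi\in W^{1,1}(\Omega):TD^2\psi\in\mathcal M(\Omega;\R^2)\},\\
    \mathcal B
    &:=\{\psi\in\mathcal X_T:\psi-\psi_b\in W^{1,1}_0(\Omega)\},\\
    \mathcal A
    &:=\{\psi\in\mathcal B:TD^2\psi\in L^1(\Omega;\R^2)\}.
\end{align*}
The relaxed energy is the seminorm
\[
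    \mathcal J[\psi]:=\frac1\pi|TD^2\psi|(\Omega),
    \qquad \psi\in\mathcal X_T,
\]
and $J$ is its restriction to $\mathcal A$.

\subsection{The zero-trace kernel and the normalization}

The perturbations that change neither the trace nor $TD^2\psi$ form the space
\[
    \mathcal K_0:=\{q\in W^{1,1}_0(\Omega):TD^2q=0\}.
\]

\begin{lemma}[The kernel]\label{lem:kernel}
Under Assumption~\ref{ass}, $\mathcal K_0=\{0\}$ if $\Omega$ is not a disk.
If $\Omega$ is the disk $B_R(z_0)$, then $\mathcal K_0$ is spanned by
$q_0(z):=\frac12(|z-z_0|^2-R^2)$.
\end{lemma}

\begin{proof}
On a disk, clearly $q_0\in\mathcal K_0$. Conversely, let
$0\ne q\in\mathcal K_0$. The distribution $\alpha:=q_{xx}=q_{yy}$ satisfies
$\alpha_x=(q_{xy})_y=0$ and $\alpha_y=(q_{xy})_x=0$, so it is constant.
Thus $q$ is a polynomial with Hessian $\alpha I$ that vanishes on $\Gamma$.
Expanding at a point $z_0\in\Omega$ where $|q|$ is largest gives
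\[
    q(z)=q(z_0)+\frac\alpha2|z-z_0|^2,\qquad q(z_0)\ne0.
\]
Hence $\Gamma$ lies on a circle $\partial B_R(z_0)$, and $q=\alpha q_0$.
The inside and the outside of this circle are connected and miss $\Gamma$,
so each is contained in $\Omega$ or disjoint from it. The inside contains
$z_0$ and the outside is unbounded. Since $\Omega$ is open, it equals
$B_R(z_0)$.
\end{proof}

Following \cite{AG}, we put
$P_0u:=\bigl(\int_\Omega uq_0\big/\int_\Omega q_0^2\bigr)q_0$ on a disk and
$P_0:=0$ on any other domain. This is a continuous linear projection of
$L^1(\Omega)$ onto $\mathcal K_0$. The normalization
$\psi\mapsto\psi-P_0\psi$ maps $\mathcal B$ into $\mathcal B\cap\ker P_0$
and leaves $TD^2\psi$ unchanged.

\section{Smoothing and the sector estimate}\label{sec:estimate}

\subsection{Smoothing with a fixed trace}

The next lemma is used twice. It reduces \eqref{eq:intro} to smooth
functions, and it supplies the recovery sequences.

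\begin{lemma}[Smoothing]\label{lem:smoothing}
Under Assumption~\ref{ass}, for every $u\in\mathcal X_T$ and $\varepsilon>0$
there is $u_\varepsilon\in C^\infty(\Omega)$ with
\[
    u_\varepsilon-u\in W^{1,1}_0(\Omega),\qquad
    \|u_\varepsilon-u\|_{1,1}\le\varepsilon,\qquad
    \|TD^2u_\varepsilon\|_1\le|TD^2u|(\Omega)+\varepsilon.
\]
\end{lemma}

\begin{proof}
Let $\mu:=TD^2u$, and let $\varphi_i\in C_c^\infty(\Omega;[0,1])$, $i\ge1$,
be a locally finite partition of unity on $\Omega$. By the product rule,
\[
    TD^2(\varphi_iu)=\varphi_i\mu+f_i,
\]
where $f_i$ is a sum of products of $u$ or its first derivatives with
derivatives of $\varphi_i$. Thus $f_i$ is integrable and supported in
$\supp\varphi_i$. Summing over $i$ shows that $\sum_if_i=0$.

Choose nonnegative mollifiers $\rho_i$, of radius less than
$\frac12\dist(\supp\varphi_i,\Gamma)$, such that
\begin{equation}\label{eq:choice}
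    \|\rho_i*(\varphi_iu)-\varphi_iu\|_{1,1}+\|\rho_i*f_i-f_i\|_1
    \le2^{-i}\varepsilon.
\end{equation}
The compact sets $\supp\varphi_i+\supp\rho_i\subset\Omega$ form a locally
finite family: if one of them meets $\{\dist(\cdot,\Gamma)\ge t\}$, then
$\supp\varphi_i$ meets $\{\dist(\cdot,\Gamma)\ge2t/3\}$. Therefore
$u_\varepsilon:=\sum_i\rho_i*(\varphi_iu)$ is smooth in $\Omega$.
By \eqref{eq:choice}, $u_\varepsilon-u$ is the sum of an absolutely
convergent series in $W^{1,1}_0(\Omega)$ and has norm at most $\varepsilon$.
Finally, since $\sum_if_i=0$,
\[
    TD^2u_\varepsilon
    =\sum_i\rho_i*(\varphi_i\mu)+\sum_i(\rho_i*f_i-f_i).
\]
The first sum has $L^1$ norm at most
$\sum_i\int_\Omega\varphi_i\,d|\mu|=|\mu|(\Omega)$, and the second at most
$\varepsilon$.
\end{proof}

\subsection{Integration over a sector}

We now prove the estimate that takes the place of the $BD$ embedding.
It involves no boundary condition.

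\begin{proposition}[Sector estimate]\label{prop:sector}
Under Assumption~\ref{ass}, there is a constant $C$, depending only on the
angle $\omega$ in the cone property, such that
\begin{equation}\label{eq:sector}
    \|Du\|_1\le C\Bigl(\frac1r\|u\|_1+r\,\mathcal J[u]\Bigr)
    \qquad\text{for all }u\in\mathcal X_T,\ 0<r\le r_0.
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:smoothing}, we may assume that $u\in C^\infty(\Omega)$.
Direct computation gives
\[
    e(\theta)^\top D^2u\;e'(\theta)
    =\tfrac12\,TD^2u\cdot(\cos2\theta,-\sin2\theta).
\]
Suppose that $z+S(a,b)\subset\Omega$. For $a\le\theta\le b$,
\begin{align*}
    \frac{d}{d\theta}
    \Bigl[\frac{u(z+re(\theta))}{r}-Du(z)\cdot e(\theta)\Bigr]
    &=\bigl(Du(z+re(\theta))-Du(z)\bigr)\cdot e'(\theta)\\
    &=\int_0^r e(\theta)^\top D^2u(z+se(\theta))\,e'(\theta)\,ds.
\end{align*}
Integrating from $a$ to $b$, we obtain
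\begin{equation}\label{eq:pointwise}
\begin{aligned}
    \bigl|Du(z)\cdot(e(b)-e(a))\bigr|
    &\le\frac{|u(z+re(a))|+|u(z+re(b))|}{r}\\
    &\qquad+\frac12\int_a^b\!\int_0^r|TD^2u(z+se(\theta))|\,ds\,d\theta.
\end{aligned}
\end{equation}

Let $N:=\lceil6\pi/\omega\rceil$ and $\beta:=2\pi/N\le\omega/3$. For integers
$i$, taken modulo $N$, define the chords and open sets
\[
    c_i:=e((i+1)\beta)-e(i\beta),\qquad
    \Omega_i:=\{z:z+S(i\beta,(i+1)\beta)\subset\Omega\}.
\]
Integrate \eqref{eq:pointwise}, with $a=i\beta$ and $b=(i+1)\beta$, over
$z\in\Omega_i$. Each translate of $\Omega_i$ that occurs lies in $\Omega$,
so Tonelli's theorem gives
\begin{equation}\label{eq:chord}
    \int_{\Omega_i}|Du\cdot c_i|\,dz
    \le\frac2r\|u\|_1+\frac{\beta r}{2}\|TD^2u\|_1.
\end{equation}
Every interval of length $\omega$ contains one of the form
$[i\beta,(i+2)\beta]$. By the cone property, each $z\in\Omega$ thus belongs
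to $\Omega_i\cap\Omega_{i+1}$ for some $i$. The chord $c_{i+1}$ is the
rotation of $c_i\ne0$ through the angle $\beta\in(0,\pi)$, so
$|p|\le C_\beta(|p\cdot c_i|+|p\cdot c_{i+1}|)$ for all $p\in\R^2$.
Consequently,
\[
    \|Du\|_1\le C_\beta\sum_{i=1}^N\int_{\Omega_i}|Du\cdot c_i|\,dz,
\]
and \eqref{eq:sector} follows from \eqref{eq:chord}.
\end{proof}

\section{The relaxed problem}\label{sec:relaxed}

\subsection{Sequences of bounded energy}

Since $r$ in \eqref{eq:sector} can be arbitrarily small, an energy bound
turns convergence of functions into convergence of their gradients.

\begin{lemma}[Improved convergence]\label{lem:limit}
Under Assumption~\ref{ass}, let $u_n\in\mathcal X_T$ satisfy
$\mathcal J[u_n]\le M<\infty$ and $u_n\to u$ in $L^1(\Omega)$. Then
$u\in\mathcal X_T$, and
\[
    u_n\to u\ \text{ in }W^{1,1}(\Omega),\qquad
    TD^2u_n\cws TD^2u,\qquad
    \mathcal J[u]\le\liminf_{n\to\infty}\mathcal J[u_n].
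\]
\end{lemma}

\begin{proof}
By \eqref{eq:sector}, $\limsup_{m,n\to\infty}\|Du_n-Du_m\|_1\le2CMr$ for
every $r\in(0,r_0]$. Hence $(u_n)$ is a Cauchy sequence in $W^{1,1}(\Omega)$.
For $\Phi\in C_c^\infty(\Omega;\R^2)$,
\[
    |\langle TD^2u,\Phi\rangle|
    =\lim_{n\to\infty}|\langle TD^2u_n,\Phi\rangle|
    \le\pi\|\Phi\|_\infty\liminf_{n\to\infty}\mathcal J[u_n].
\]
The Riesz representation theorem gives $u\in\mathcal X_T$ and the energy
inequality. The measures $TD^2u_n$ are bounded and converge as distributions,
so they converge weakly-$*$.
\end{proof}

\subsection{Compactness}

On a disk, every nonempty sublevel of $\mathcal J$ in $\mathcal B$ contains
a line $\psi+\R q_0$ and is unbounded. The next proposition shows that
nothing else obstructs compactness. Recall that the condition $P_0\psi=0$
is void unless $\Omega$ is a disk.

\begin{proposition}[Compact sublevels]\label{prop:compact}
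Under Assumption~\ref{ass}, for every $M\ge0$ the set
\[
    \widehat{\mathcal B}_M
    :=\{\psi\in\mathcal B:\mathcal J[\psi]\le M,\ P_0\psi=0\}
\]
is compact in $W^{1,1}(\Omega)$.
\end{proposition}

\begin{proof}
Given $\psi_n\in\widehat{\mathcal B}_M$, put
$\lambda_n:=(1+\|\psi_n\|_1)^{-1}$. The functions $\lambda_n(\psi_n-\psi_b)$
have bounded $L^1$ norm and bounded energy, so they are bounded in
$W^{1,1}_0(\Omega)$ by \eqref{eq:sector}. By Rellich's theorem, along a
subsequence, $\lambda_n\to\lambda\in[0,1]$ and $\lambda_n\psi_n\to u$ in
$L^1(\Omega)$. By Lemma~\ref{lem:limit}, the convergence holds in
$W^{1,1}(\Omega)$, and
\[
    u-\lambda\psi_b\in W^{1,1}_0(\Omega),\qquad
    \mathcal J[u]\le\lambda M,\qquad
    P_0u=0,\qquad
    \|u\|_1=1-\lambda.
\]
If $\lambda=0$, the first two properties give $u\in\mathcal K_0$, so
$u=P_0u=0$, contrary to the last. Hence $\lambda>0$, and
$\psi_n\to u/\lambda\in\widehat{\mathcal B}_M$ in $W^{1,1}(\Omega)$.
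\end{proof}

\subsection{Existence and exact relaxation}

The relaxation of $J$ is defined for $\psi\in W^{1,1}(\Omega)$ by
\begin{equation}\label{eq:Jrel}
    J_{\rm rel}[\psi]:=\inf\Bigl\{\liminf_{k\to\infty}J[\psi_k]:
    \psi_k\in\mathcal A,\ \psi_k\to\psi\text{ in }W^{1,1}(\Omega)\Bigr\},
\end{equation}
with $\inf\varnothing=+\infty$. The three parts of the following theorem are
Theorems~5.4, 5.5, and~5.6 of \cite{AG}.

\begin{theorem}[Existence, recovery, and relaxation]\label{thm:main}
Under Assumption~\ref{ass}, the following statements hold.
\begin{enumerate}
\item[(i)] The energy $\mathcal J$ has a minimizer in $\mathcal B$.
\item[(ii)] For each $\psi\in\mathcal B$ there are
$\psi_k\in\mathcal A\cap C^\infty(\Omega)$ with
$\psi_k-\psi\in W^{1,1}_0(\Omega)$ and
\[
    \psi_k\to\psi\ \text{ in }W^{1,1}(\Omega),\qquad
    TD^2\psi_k\cws TD^2\psi,\qquad
    J[\psi_k]\to\mathcal J[\psi].
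\]
\item[(iii)] We have $J_{\rm rel}=\mathcal J$ on $\mathcal B$ and
$J_{\rm rel}=+\infty$ on $W^{1,1}(\Omega)\setminus\mathcal B$. Moreover,
\[
    \min_{\mathcal B}\mathcal J=\inf_{\mathcal A}J.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $M:=J[\psi_b]$. Normalization sends every $\psi\in\mathcal B$ with
$\mathcal J[\psi]\le M$, including $\psi_b$, to an element of
$\widehat{\mathcal B}_M$ with the same energy. It is therefore enough to
minimize over the nonempty set $\widehat{\mathcal B}_M$. This set is compact
by Proposition~\ref{prop:compact}, and $\mathcal J$ is lower semicontinuous
on it by Lemma~\ref{lem:limit}.

(ii) Apply Lemma~\ref{lem:smoothing} to $\psi$ with $\varepsilon=1/k$. The
resulting functions $\psi_k$ lie in $\mathcal A\cap C^\infty(\Omega)$,
converge to $\psi$ in $W^{1,1}(\Omega)$, and satisfy
$J[\psi_k]\le\mathcal J[\psi]+1/(\pi k)$. Lemma~\ref{lem:limit} gives the
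weak-$*$ convergence and the opposite inequality in the limit.

(iii) Suppose that $\psi_k\in\mathcal A$ converges to $\psi$ and that
$L:=\liminf_kJ[\psi_k]$ is finite. Apply Lemma~\ref{lem:limit} to a
subsequence whose energies tend to $L$. Since $W^{1,1}_0(\Omega)$ is closed,
we get $\psi\in\mathcal B$ and $\mathcal J[\psi]\le L$. Thus
$J_{\rm rel}=+\infty$ outside $\mathcal B$, and $J_{\rm rel}\ge\mathcal J$
on $\mathcal B$. Part (ii) gives $J_{\rm rel}\le\mathcal J$ on $\mathcal B$,
and also $\inf_{\mathcal A}J\le\min_{\mathcal B}\mathcal J$. The last
inequality is an equality because $\mathcal A\subset\mathcal B$.
\end{proof}

\begin{remark}[Relaxation in $L^1$]
Lemma~\ref{lem:limit} assumes only convergence in $L^1(\Omega)$. Hence (iii)
remains true, with the same proof, if $W^{1,1}(\Omega)$ is replaced by
$L^1(\Omega)$ both there and in \eqref{eq:Jrel}.
\end{remark}

\begin{remark}[Coercivity]
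The estimates of \cite[Proposition~4.4]{AG} were not needed, but they follow
at once. By Proposition~\ref{prop:compact} with the lifting $0$, the
corresponding set $\widehat{\mathcal B}_1$ is bounded in $W^{1,1}(\Omega)$
by some $C_0=C_0(\Omega)$. For $u\in\mathcal X_T\cap W^{1,1}_0(\Omega)$ and
$t>\mathcal J[u]$, this set contains $(u-P_0u)/t$. Therefore
\[
    \|u-P_0u\|_{1,1}\le C_0\,\mathcal J[u].
\]
For a general lifting and $\psi\in\mathcal B$, the choice $u=\psi-\psi_b$
yields
\[
    \|\psi-P_0\psi\|_{1,1}
    \le\|\psi_b-P_0\psi_b\|_{1,1}
      +C_0\bigl(\mathcal J[\psi]+J[\psi_b]\bigr).
\]
\end{remark}

\section{Conclusions}

On a bounded planar Lipschitz domain, and for boundary data with a
finite-energy lifting, relaxed existence and exact relaxation for the dense
collision energy follow from classical smoothing, Rellich's theorem, and the
pointwise bound \eqref{eq:pointwise}. That bound comes from computing the
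flux of $v-v(z)$ through an arc centered at $z$. The same relative flux is
the starting point of the collision model in \cite{AG}, so the quantity that
defines the energy also accounts for its compactness. The argument depends
on the stream function, and we make no claim about variable densities or
higher dimensions.

\end{document}
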